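# Sharp Horizon-Free Withholding Bounds for Competitive Storage Bidders under a Price Floor and Bounded Conditional Means

Claude

*Autonomous unpublished manuscript*

## Abstract

*Problem definition:* A competitive battery offers above its physical cost because stored energy can be sold later. Qin, Lestas and Xu bounded this offer for independent prices with given means, floor and ceiling. Their bound ignores the state of charge and tends to the ceiling as the horizon grows.

*Methodology/results:* For a risk-neutral price taker, we find the exact largest offer over all forecasts with given conditional means, floor and ceiling. This class contains the independent forecasts. When the conditional means are at most $\mu\ge0$, we prove a bound that needs no ceiling and depends on neither horizon nor capacity. For lossless storage with no discharge cost, no end value and nonnegative prices, the sharp bound is $4\mu$, and it is $4\cos^2(\pi/(N+2))\,\mu$ for a duration of $N$ periods. If only unconditional means are known, the sharp bound for such storage is $(\log_2N+O(1))\mu$. Independent forecasts reach at least half of the horizon-free bound, measured from the floor. We do not determine their exact constant.

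*Managerial implications:* Given a price floor and a bound on conditional price expectations, a market monitor can screen offers without knowing the bidder's horizon or its beliefs about price spikes.

## 1 Introduction

Batteries now trade substantial volumes in wholesale electricity markets, and their offers are difficult to monitor. Fuel cost gives a benchmark for a generator. For storage the relevant cost is a forgone future sale, which depends on a private forecast [2]. Bid data from California show considerable economic withholding [3]. A regulator therefore needs to know how high an offer can be while some admissible forecast still justifies it.

Qin, Lestas and Xu [1, Theorem 2] gave an upper bound for stagewise independent prices with fixed means between a floor and a ceiling. With constant means their bound approaches the ceiling geometrically in the horizon. It then excludes almost no offer.

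We show that the true worst case can stay far below the ceiling. Our contributions are as follows.

1. For given conditional means, floor and ceiling, we compute the exact largest offer at every state of charge (SoC), horizon and efficiency (Theorem 1).
2. For conditional means at most $\mu\ge0$, we find the worst case over all horizons and capacities, with or without a ceiling (Theorem 2). It has a closed form for ideal storage (Corollary 1).
3. We identify exactly when offers can approach the ceiling. The threshold is the same for the independent forecasts of [1], and these come within a factor of two of Theorem 2 (Corollary 2).
4. With only a floor and unconditional means, the worst case over long horizons is logarithmic in the storage duration. We find its leading coefficient at every efficiency and its exact value for ideal storage (Theorem 3).

The analysis rests on one observation. An empty battery values energy highly only if high prices arrive too often for it to recharge between them. A floor and a mean limit how often that can happen.

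Section 2 discusses related work and Section 3 sets up the model. Section 4 states the results, Section 5 evaluates them, and Section 6 concludes. The Appendix contains all proofs.

## 2 Backgrounds

### 2.1 Economic Capacity Withholding of Storage

Harvey and Hogan [2] distinguished withholding by energy-limited plants from the exercise of market power. Secomandi [4] characterized optimal trading under injection and withdrawal limits. Xu, Korpås and Botterud [5] derived the marginal value recursion on which both [1] and this paper rely.

The closest result is Theorem 2 of [1]. Later work bounds storage opportunity prices within a chance-constrained dispatch model [6], and derives SoC-dependent bid caps that hold with a chosen confidence level [7]. Those bounds require a model of system uncertainty and answer a different question from ours. Yinjun-Wang and Udell [8] study how uncertainty, SoC and risk aversion shape bids for given price scenarios. We know of no earlier bound on offers, based on means and a floor alone, that is uniform in both the horizon and the ceiling.

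### 2.2 Worst-Case Analysis under Mean Constraints

Iterating concave envelopes is a standard route to sharp martingale inequalities [9], and Theorem 1 uses it. Xin and Goldberg [10] compare martingale and independent demand in robust inventory control, where the objective is total cost.

The recursion behind Theorem 2 turns out to be a discrete Burgers equation. We linearize it with a Cole–Hopf substitution of the kind used in [11]. Its stationary form with equal steps is the mean-field recursion of the exclusion process [12]. The constant $(1+r)^{1+r}/r^r$ that appears below is familiar from work on dependent events [13, 14]. We credit these sources for the ideas and prove everything that we use.

## 3 Formulation and Preliminaries

### 3.1 Storage Bidding Model

We use the model of [1], with the period length normalized to one. The storage has capacity $E>0$, power rating $P>0$, efficiency $\eta\in(0,1]$ and discharge cost $c\ge0$. Its end value $V_T$ is deterministic, concave and Lipschitz on $[0,E]$.

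The current period is $0$. The forecast prices $\lambda_1,\dots,\lambda_T$ are integrable and adapted to the bidder's information $(\mathcal F_t)$, with $\mathcal F_0$ trivial. The value functions satisfy

$$
V_{t-1}(e)=\mathbb E\Big[\max_{p_t,b_t}\big\{\lambda_t(p_t-b_t)-cp_t+V_t(e-p_t/\eta+\eta b_t)\big\}\,\Big|\,\mathcal F_{t-1}\Big].
$$

Here $p_t,b_t\in[0,P]$, the SoC must remain in $[0,E]$, and $p_t=0$ when $\lambda_t<0$. Write

$$
u=\eta P,\qquad d=P/\eta,\qquad r=d/u=\eta^{-2}\ge1 .
$$

Let $v_t$ be the right derivative of $V_t$, and define

$$
z_t(e)=c+v_t(e)/\eta\quad(0\le e<E),\qquad \zeta=z_T(0).
$$

Set $z_t=+\infty$ on $(-\infty,0)$ and $z_t=-\infty$ on $[E,\infty)$. If a trade leaves the SoC at $e$, the discharge offer is $[z_0(e)]^+$ and the charge bid is $\eta^2(z_0(e)-c)$. It therefore suffices to bound $z_0$. Bounds for left derivatives, which [1] uses at kinks, follow by taking left limits.

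**Lemma 1. Marginal value recursion (after [5]).** Each $z_t$ is nonincreasing. For $0\le e<E$,

$$
z_{t-1}(e)=\mathbb E[\Phi(\lambda_t;z_t,e)\mid\mathcal F_{t-1}],
$$

where

$$
\Phi(\lambda;z,e)=\max\big\{z(e+u),\ \min\{c+r\lambda,z(e)\},\ \min\{s(\lambda),z(e-d)\}\big\}, \tag{1}
$$

with $s(\lambda)=\lambda$ for $\lambda\ge0$ and $s(\lambda)=-\infty$ for $\lambda<0$.

We call the three terms of (1) the *up*, *hold* and *down* branches. The function $\Phi$ is nondecreasing in $\lambda$ and in $z$.

### 3.2 Forecast Classes

Prices have a finite floor $\ell$ and a ceiling $\bar\lambda\le\infty$. Given $\mu_t\in[\ell,\bar\lambda]$, we consider three classes $\mathcal I\subset\mathcal C\subset\mathcal A$.

- In $\mathcal I$, prices are independent, $\mathbb E\lambda_t=\mu_t$, and the bidder observes only prices. This is the class of [1].
- In $\mathcal C$, $\mathbb E[\lambda_t\mid\mathcal F_{t-1}]\le\mu_t$. Volatility and spike risk may depend on the past in any way.
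- In $\mathcal A$, only $\mathbb E\lambda_t\le\mu_t$ is required. Dependence and side information are unrestricted.

For a finite ceiling and $\ell\le\zeta\le\bar\lambda$, the bound of [1] on $\mathcal I$ reads

$$
z_0(e)\le B:=\bar\lambda-(\bar\lambda-\zeta)\prod_{t=1}^T\frac{\bar\lambda-\mu_t}{\bar\lambda-\ell}. \tag{2}
$$

## 4 Main Results

We first replace (2) by an exact bound. We then remove the horizon and the ceiling, compare with independent forecasts, and finally drop the conditional mean assumption.

### 4.1 Exact Economic Capacity Withholding

Let $\bar\lambda<\infty$ and $W_T=z_T$. For $0\le e<E$, define

$$
W_{t-1}(e)=\max\ \mathbb E\,\Phi(\lambda;W_t,e). \tag{3}
$$

The maximum runs over laws of $\lambda$ with mean $\mu_t$ that are supported on at most two points of

$$
\big\{\ell,\ \bar\lambda,\ 0,\ \eta^2(W_t(e)-c),\ W_t(e-d)\big\}\cap[\ell,\bar\lambda]. \tag{4}
$$

Outside $[0,E)$, extend $W_t$ in the same way as $z_t$.

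**Theorem 1. Exact withholding with bounded prices.** For $\bar\lambda<\infty$ and every $e\in[0,E)$,

$$
\max_{\mathcal C}z_0(e)=W_0(e).
$$

The maximum is attained by a forecast whose conditional laws have at most two atoms and means exactly $\mu_t$. If $\ell\le\zeta\le\bar\lambda$, then $W_0(e)\le B$.

Thus (3) improves (2) while covering more forecasts. The worst spike need not be at the ceiling. Once a price exceeds $W_t(e-d)$, the battery discharges at full power, and raising that price further adds nothing to the marginal value. The proof is in Appendix B.

### 4.2 Horizon-Free Economic Capacity Withholding

Fix $P,\eta,c,\zeta$ and a number $\mu\ge0$ with $\ell<\mu<\bar\lambda\le\infty$. Define

$$
m=\mu-\ell,\qquad \Lambda=\bar\lambda-\ell,\qquad h=\max\{\mu+rm,\ c+r\mu,\ \zeta\},\qquad H=h-\ell,
$$

$$
\beta=1-m/\Lambda,\qquad q=1-m/H,\qquad \Gamma=H(\beta/q)^r,
$$

with $\beta=1$ if there is no ceiling. Let $S(e)$ be the supremum of $z_0(e)$ over all horizons, all capacities $E>e$, all end values with $z_T(0)=\zeta$, and all forecasts in $\mathcal C$ with $\mu_t\le\mu$.

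Define functions on $[-d,\infty)$ by $f_0\equiv1$ and

$$
f_{n+1}(x)=\begin{cases}q f_n(x+u)+(1-q)f_n(x-d),&x\ge0,\\ (q/\beta)f_n(x+u),&-d\le x<0.\end{cases}
$$

**Theorem 2. Horizon-free withholding.** Suppose $h<\bar\lambda$, which always holds if there is no ceiling.

(a) For $e>0$,
$$h\le S(e)\le h+H\,\frac{P}{\eta e}.$$

(b) At zero SoC,
$$\ell+\Gamma\le S(0)\le\mu+\beta\Gamma<\bar\lambda .$$
If $r$ is an integer, then $S(0)=\ell+\Gamma$.

(c) For every $e\ge0$,
$$S(e)=\ell+H\lim_{n\to\infty}\frac{f_{n+1}(e)}{f_n(e-d)}.$$

These suprema are approached with a linear end value and conditional means exactly $\mu$.

Part (a) says that a battery left with energy for $k$ periods of full discharge offers at most $h+H/k$. Part (b) bounds the offer at every SoC, since $z_0$ is nonincreasing. We always have $\Gamma\le(1+1/r)^rH<2.72H$. When $h=\mu+rm$,

$$
\Gamma=\frac{(1+r)^{1+r}}{r^r}\,\beta^r m .
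$$

Theorem 1 of [1] shows that Gaussian forecasts with a fixed mean can justify arbitrarily high offers. Theorem 2 shows that this depends on the absence of a floor. With a floor and bounded conditional means, no upper tail has that effect.

The proof, in Appendix D, compares the bidder with a battery of infinite capacity. The upper bound in (b) comes from a conservation law for that battery. The lower bounds come from forecasts that first raise the marginal value close to $h$ over a long range of SoC.

**Corollary 1. Ideal storage.** Let $\eta=1$ and $c=0$.

(a) If $\zeta\le2\mu-\ell<\bar\lambda$, then
$$S(0)=\ell+\frac{4(\mu-\ell)(\bar\lambda-\mu)}{\bar\lambda-\ell},$$
read as $\ell+4m$ when $\bar\lambda=\infty$.

(b) Let $\bar\lambda=\infty$, $\zeta\le\mu$ and $E=NP$ for an integer $N\ge1$. Put $\theta=\pi/(N+2)$. For $kP\le e<(k+1)P$ and $0\le k<N$, the supremum of $z_0(e)$ over all horizons and all forecasts in $\mathcal C$ with $\mu_t\le\mu$ is
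$$\ell+2m\cos\theta\,\frac{\sin((k+2)\theta)}{\sin((k+1)\theta)} .$$
At zero SoC this equals $\ell+4m\cos^2\theta$.

### 4.3 Withholding with Independent Forecasts

Theorem 2 is sharp on $\mathcal C$. We next show that little is lost by applying it to the smaller class of [1]. Define $S_{\mathcal I}$ in the same way as $S$, with $\mathcal I$ in place of $\mathcal C$.

**Corollary 2. Independent forecasts.**

(a) If $h<\bar\lambda$, then for every $e\ge0$,
$$S_{\mathcal I}(e)\ge h\qquad\text{and}\qquad S_{\mathcal I}(e)-\ell\ge\tfrac12(S(e)-\ell).$$

(b) If $\zeta\le\bar\lambda\le h$, then $S_{\mathcal I}(e)=S(e)=\bar\lambda$ for every $e\ge0$.

(c) In Corollary 1(a) with $\bar\lambda=\infty$, we have $\ell+\tfrac{10}3m\le S_{\mathcal I}(0)\le\ell+4m$.

Hence, for $\zeta\le\bar\lambda$, independent forecasts can justify offers arbitrarily close to the ceiling if and only if $h\ge\bar\lambda$. For ideal storage with $\zeta<\bar\lambda$, this requires $\mu$ to be at least halfway from the floor to the ceiling. In contrast, (2) tends to the ceiling for every constant mean above the floor. When $h<\bar\lambda$, Theorem 2(a) also gives $S_{\mathcal I}(e)\to h$ as $e\to\infty$.

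### 4.4 Withholding with Arbitrarily Dependent Forecasts

Persistent price shocks can violate the conditional mean assumption. Offers nevertheless remain bounded uniformly in the horizon.

Fix the storage parameters and the end value, and let $N=\lceil E/u\rceil$. Let $A_T$ be the supremum of $z_0(0)$ over $\mathcal A$, with horizon $T$, no ceiling, and $\mu_t=\mu>\ell$.

**Theorem 3. Logarithmic withholding.**

(a) For every $T\ge3N$,
$$
\min\{c+r\ell,\zeta\}+m\,\frac{\ln(1+\eta^2N)}{\ln(1+\eta^2)}\ \le\ A_T\ \le\ \max\{c+r\ell,\ell\}+m\,\frac{3+\ln(2N)}{\ln(1+\eta^2)} .
$$

(b) Let $\eta=1$, $c=0$, $\zeta\ge\ell$ and $E=NP$ with $N\ge2$. Put
$$
j=\lfloor\log_2(N-1)\rfloor,\qquad C_N=j+1+\frac{N-1}{2^j}.
$$
Then $A_T\le\ell+C_Nm$ for $T\ge3N$, and $A_T\to\ell+C_Nm$ as $T\to\infty$.

For $T<3N$, the upper bound in (a) holds with $\zeta$ included in the maximum.

The lower bounds use disjoint scarcity episodes of geometrically growing length. Each is long enough to drain everything the battery could have charged before it. The upper bounds use a randomized stopping rule. See Appendix G.

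## 5 Numerical Results

We evaluate the formulas at $\ell=5$, $\mu=26.2$ and $c=25$ dollars per MWh, values that appear in the case studies of [1]. The end value is zero, so $\zeta=c$. Entries are rounded to the nearest dollar, and the last row gives limits as the ceiling grows.

| Ceiling | Bound (2), $T=24$ | Bound (2), $T=288$ | $S(0)$, $\eta=1$ | Range for $S(0)$, $\eta=0.9$ |
|---|---|---|---|---|
| 150 | 147 | 150 | 78 | 87–96 |
| 1,000 | 419 | 998 | 89 | 102–121 |
| 9,000 | 519 | 4,451 | 90 | 104–125 |
| none | 534 | 6,131 | 90 | 104–126 |

The new bounds hold for every horizon and change little with the ceiling. They do depend on the floor, and a strongly negative floor weakens them.

For ideal storage, the sharp multiples of $m$ in Corollary 1(b) and Theorem 3(b) compare as follows.

| Duration $N$ | 2 | 4 | 12 | 48 |
|---|---|---|---|---|
| Conditional means | 2 | 3 | 3.80 | 3.98 |
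| Unconditional means | 2 | 3.5 | 5.38 | 7.47 |

## 6 Conclusion

We determined the largest offer of a risk-neutral, price-taking battery under conditional mean constraints. With a price floor and bounded conditional means, this offer is bounded independently of the horizon, the capacity and the ceiling. With only unconditional means, the worst case grows logarithmically in the duration.

Two questions remain open. We have not found the exact worst case within the independent class below the threshold $h=\bar\lambda$. For noninteger $r$, we know $S(0)$ as a limit and within an explicit interval of width at most $m$, but not in closed form.

## Appendix

### A. Proof of Lemma 1

Suppose $V_t$ is concave, and fix the price $\lambda$. Let $\Pi(x)$ be the best profit from lowering the SoC by $x$. It has slope $\lambda/\eta$ on $[-u,0]$. If $\lambda\ge0$, it also has slope $\eta(\lambda-c)\le\lambda/\eta$ on $[0,d]$, and simultaneous charging and discharging gains nothing. So $\Pi$ is concave.

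The optimized value is the sup-convolution of $\Pi$ and $V_t$. It is concave, and its slopes are those of $\Pi$ and $V_t$ merged in decreasing order. The map $v\mapsto c+v/\eta$ sends the two slopes of $\Pi$ to $c+r\lambda$ and $\lambda$.

For real $x$, write $\{z_t>x\}=(-\infty,e_x)$. The transformed right derivative of the sup-convolution at $e$ exceeds $x$ exactly when

$$
e<e_x-u+u\,\mathbf 1[c+r\lambda>x]+d\,\mathbf 1[s(\lambda)>x].
$$

Since $s(\lambda)\le c+r\lambda$, this is equivalent to $\Phi(\lambda;z_t,e)>x$.

Finally,

$$
\min\{c+r\lambda,z_t(e)\}\le\Phi\le\max\{\lambda,z_t(e)\}. \tag{5}
$$

By induction the slopes are bounded by an integrable variable, so we may differentiate under the conditional expectation. ∎

### B. Proof of Theorem 1

**Upper bound.** Put $\varphi(\lambda)=\Phi(\lambda;W_t,e)$. On each interval $[a,b)$ between consecutive points of (4), every branch is affine or identically $-\infty$. So $\varphi$ is convex there. Since also $\varphi(b-)\le\varphi(b)$, it lies below its chord on $[a,b]$.

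The least concave majorant $\hat\varphi$ on $[\ell,\bar\lambda]$ is therefore determined by the points (4), and $\hat\varphi(\mu_t)=W_{t-1}(e)$. It is nondecreasing because $\varphi$ is. If $z_t\le W_t$, Jensen's inequality gives

$$
z_{t-1}(e)\le\mathbb E[\hat\varphi(\lambda_t)\mid\mathcal F_{t-1}]\le W_{t-1}(e).
$$

**Attainment.** We construct, by backward induction, a forecast attaining $W_t(e)$ for each pair $(t,e)$. For $(t-1,e)$, draw $\lambda_t$ from an optimal law in (3). For each atom, choose a maximizing branch of $\Phi(\lambda_t;W_t,e)$, and let $e'\in\{e+u,e,e-d\}$ be the state that it uses.

If $e'\in[0,E)$, continue with the forecast attaining $W_t(e')$. Otherwise continue with the constant prices $\mu_{t+1},\dots,\mu_T$. In both cases $z_t(e')=W_t(e')$, so $\Phi(\lambda_t;z_t,e)\ge\Phi(\lambda_t;W_t,e)$. Averaging gives $z_{t-1}(e)\ge W_{t-1}(e)$.

**Comparison with (2).** Suppose $W_t\le B_t$ on $[0,E)$, with $B_t\in[\ell,\bar\lambda]$. Then $\varphi(\lambda)\le\max\{\lambda,B_t\}$. Bounding this convex function by its chord gives

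$$
W_{t-1}\le B_{t-1}:=\bar\lambda-(\bar\lambda-B_t)\frac{\bar\lambda-\mu_t}{\bar\lambda-\ell}.
$$

Starting from $B_T=\zeta$ yields $B_0=B$. ∎

### C. Two Auxiliary Lemmas

We use the notation of Section 4.2. For finite $a\ge0$ and $b\in[m,\infty]$, let

$$
G(a,b)=m+a(1-m/b).
$$

This function is nondecreasing in both arguments. If $a\le b$, then $a\le G(a,b)\le b$.

**Lemma 2. One-period bounds.** Let $0\le a\le b$ and $m\le b\le\Lambda$, with $a$ finite. Put $g=\ell+G(a,b)$.

(i) Consider a forecast in $\mathcal C$ with $\mu_t\le\mu$. Suppose $g\ge c+r\mu$ and, almost surely,
$$z_t(e+u)\le\ell+a,\qquad z_t(e)\le g,\qquad \min\{z_t(e-d),\bar\lambda\}\le\ell+b .$$
Then $z_{t-1}(e)\le g$.

(ii) Suppose $b<\infty$, $z(e+u)\ge\ell+a$ and $z(e-d)\ge\ell+b$. Let $\lambda=\ell+b$ with probability $m/b$, and $\lambda=\ell$ otherwise. Then $\mathbb E\lambda=\mu$ and $\mathbb E\,\Phi(\lambda;z,e)\ge g$.

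*Proof.* (i) The line $\psi(\lambda)=\ell+a+(1-a/b)(\lambda-\ell)$ has slope in $[0,1]$, and $\psi(\mu)=g$. We check that it dominates each branch for $\lambda\in[\ell,\bar\lambda]$.

- The up branch is at most $\ell+a\le\psi(\lambda)$.
- The down branch is at most $\min\{\lambda,\ell+b\}\le\psi(\lambda)$.
- For $\lambda\ge\mu$, the hold branch is at most $g\le\psi(\lambda)$. For $\lambda<\mu$, it is at most $c+r\lambda\le g-r(\mu-\lambda)\le\psi(\lambda)$.

Now take conditional expectations.

(ii) Use the down branch at the price $\ell+b\ge\mu\ge0$ and the up branch at the price $\ell$. ∎

**Lemma 3. Raising the marginal value.** Let $z_T\equiv\zeta$ on $[0,E)$, let $\mu<h'<\min\{h,\bar\lambda\}$, and let $K\ge0$. There are a horizon $T$ and a bounded i.i.d. forecast with mean $\mu$ such that $z_0\ge h'$ on $[0,K]$ whenever $E>K+Tu$.

*Proof.* Choose $h''\in(h',\min\{h,\bar\lambda\})$. If $\zeta\ge h''$, take $T=1$ and the price $\mu$, and use the up branch. Otherwise one of the following two cases holds.

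*Case $\mu+rm>h''$.* Let the price be $h''$ with probability $\nu=m/(h''-\ell)$, and $\ell$ otherwise. Set $\xi=-d$ and $\xi=u$ respectively. Since $\nu>1/(1+r)$, we have $\mathbb E\xi<0$.

*Case $c+r\mu>h''$.* Choose $\mu'\in(\ell,\mu)$ with $c+r\mu'\ge h''$. Let the price be $h''$ or $\mu'$, with mean $\mu$. Set $\xi=-d$ and $\xi=0$ respectively. Again $\mathbb E\xi<0$.

In either case, (1) gives for $0\le e<E$

$$
\min\{z_{t-1}(e),h''\}\ge\mathbb E\min\{z_t(e+\xi),h''\}.
$$

Iterate along the walk with steps $\xi$, stopped when it becomes negative. Starting in $[0,K]$, it cannot reach $E$ within $T$ steps. Thus $z_0(e)\ge h''-(h''-\zeta)\varepsilon_T$, where $\varepsilon_T$ is the probability that the walk from $K$ stays nonnegative for $T$ steps. By the law of large numbers, $\varepsilon_T\to0$. ∎

### D. Proof of Theorem 2

Set $Y_n(x)=\Lambda$ for $x<0$. For $x\ge0$, define

$$
Y_0(x)=H,\qquad Y_{n+1}(x)=G\big(Y_n(x+u),Y_n(x-d)\big). \tag{6}
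$$

By induction, $Y_n$ is finite on $[0,\infty)$, takes values in $[H,\Lambda]$, is nonincreasing in $x$, and is nondecreasing in $n$. Also $Y_n(x)=H$ for $x\ge nd$. Let $Y=\lim_nY_n$.

**Step 1: $S=\ell+Y$.** We have $z_T\le\ell+Y_0$ on $[0,E)$. Apply Lemma 2(i) with $a=Y_n(e+u)$ and $b=Y_n(e-d)$. Its hypotheses hold because $\ell+Y_{n+1}\ge\ell+Y_n\ge h\ge c+r\mu$. Induction gives $z_{T-n}\le\ell+Y_n$ on $[0,E)$, so $S\le\ell+Y$.

For the reverse inequality, fix $e$, $n$ and $h'\in(\mu,h)$. If there is no ceiling, impose a finite one above $h$. Let $Y'_k$ solve (6) with this ceiling and initial value $h'-\ell$.

Take $K=e+nu$, and precede the forecast of Lemma 3 by $n$ further periods of mean $\mu$. By Theorem 1, $W_n\ge h'$ on $[0,K]$. Lemma 2(ii) then gives

$$
W_{n-k}(x)\ge\ell+Y'_k(x)\qquad(0\le x\le K-ku).
$$

Theorem 1 provides a forecast with $z_0(e)\ge\ell+Y'_n(e)$. Let $h'\uparrow h$, let any imposed ceiling tend to infinity, and then let $n\to\infty$. Continuity of $G$ gives $S(e)\ge\ell+Y(e)$.

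**Step 2: part (a).** Let $\bar Y(x)=H(1+d/x)$ for $x>0$, and $\bar Y(x)=\infty$ for $x\le0$. For $x>0$, put $a=\bar Y(x+u)$ and $b=\bar Y(x-d)$. Then

$$
1-\frac ab\le\frac{d(u+d)}{x(x+u)}.
$$

This is an equality for $x>d$. For $x\le d$ the left side is $1$ and the right side is at least $1$. Since $m(u+d)\le Hu$,

$$
G(a,b)-a=m\Big(1-\frac ab\Big)\le\frac{Hdu}{x(x+u)}=\bar Y(x)-a .
$$

Induction gives $Y_n\le\bar Y$, which together with $Y\ge H$ proves (a). Passing to the limit in (6) also gives

$$
Y(x)=m+\beta Y(x+u)<\infty\qquad(0\le x<d). \tag{7}
$$

**Step 3: part (c).** We claim that

$$
Y_n(x)=H\frac{f_{n+1}(x)}{f_n(x-d)}\quad(x\ge0),\qquad
1-\frac m{Y_n(x)}=q\frac{f_n(x+u)}{f_{n+1}(x)}\quad(x\ge-d). \tag{8}
$$

For $x<0$, the second identity is the definition of $f_{n+1}$. For $x\ge0$, it is equivalent to the first, since $m=(1-q)H$. The first identity holds at $n=0$. If both hold at $n$, then

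$$
Y_{n+1}(x)=m+H\frac{f_{n+1}(x+u)}{f_n(x+u-d)}\cdot q\frac{f_n(x+u-d)}{f_{n+1}(x-d)}
=H\frac{f_{n+2}(x)}{f_{n+1}(x-d)}.
$$

This proves (8), and hence (c).

**Step 4: a conservation law.** Define

$$
M_n=\int_0^\infty\ln\frac{Y_n(x)-m}{H-m}\,dx .
$$

This is finite and nondecreasing in $n$. By (6) and $H-m=Hq$,

$$
\ln\frac{Y_{n+1}(x)-m}{H-m}=\ln\frac{Y_n(x+u)}H+\ln\frac{1-m/Y_n(x-d)}q .
$$

Integrate over $x\ge0$ and shift variables. The interval $[-d,0)$ contributes $d\ln(\beta/q)$ to the second term. We obtain

$$
M_{n+1}-M_n=d\ln\frac\beta q-\int_0^u\ln\frac{Y_n}H\,dx=u\ln\Gamma-\int_0^u\ln Y_n\,dx .
$$

The increments therefore converge to $\Delta=u\ln\Gamma-\int_0^u\ln Y\,dx\ge0$, and $M_n/n\to\Delta$.

We show that $\Delta=0$. By (8), $(Y_n(x)-m)/(H-m)=f_n(x+u)/f_n(x-d)$. Since $f_n=1$ for large $x$,

$$
M_n=-\int_{-d}^u\ln f_n(x)\,dx .
$$

Let $R_k$ be the random walk from $0$ with step $u$ with probability $q$ and step $-d$ otherwise. Its drift $u(1-(1+r)m/H)$ is nonnegative. Since $q/\beta\ge q$, induction gives, for $x\ge-d$,

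$$
f_n(x)\ge\mathbb P(x+R_k\ge-d\text{ for all }k\le n)\ge\mathbb P(R_k\ge0\text{ for all }k\le n)\ge\frac{\mathbb P(R_n\ge0)}n .
$$

The last inequality is the classical cyclic shift argument. If $R_n\ge0$, rotating the steps to start just after a minimum makes all partial sums nonnegative, and all $n$ rotations have the same law.

The central limit theorem gives $\liminf_n\mathbb P(R_n\ge0)\ge1/2$. Hence $M_n=O(\ln n)$ and $\Delta=0$, that is,

$$
\frac1u\int_0^u\ln Y(x)\,dx=\ln\Gamma . \tag{9}
$$

**Step 5: part (b).** Monotonicity and (9) give $Y(u)\le\Gamma\le Y(0)$. By (7), $Y(0)\le m+\beta\Gamma$. If $r$ is an integer, every $Y_n$ is constant on each interval $[ku,(k+1)u)$, so (9) gives $Y(0)=\Gamma$.

It remains to prove $\mu+\beta\Gamma<\bar\lambda$ for a finite ceiling. The function $x(1-x)^r$ is strictly increasing on $[0,1/(1+r)]$, and $m/\Lambda<m/H\le1/(1+r)$. Therefore

$$
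\frac\Gamma\Lambda=\frac{(m/\Lambda)\beta^r}{(m/H)q^r}<1,
$$

and $\mu+\beta\Gamma<\mu+\beta\Lambda=\bar\lambda$. ∎

### E. Proof of Corollary 1

Part (a) is Theorem 2(b) with $r=1$, $H=2m$ and $q=1/2$.

For (b), write $\sigma_k=\sin k\theta$. Set $y_{-1}=\infty$ and $y_k=2m\cos\theta\,\sigma_{k+2}/\sigma_{k+1}$ for $0\le k\le N$. The sequence decreases, because $\sigma_{k+2}/\sigma_{k+1}=\cos\theta+\sin\theta\cot((k+1)\theta)$. Also $y_{N-1}=m$ and $y_N=0$. The identity $2\cos\theta\,\sigma_k=\sigma_{k-1}+\sigma_{k+1}$ gives

$$
y_k-m=m\frac{\sigma_{k+3}}{\sigma_{k+1}},\qquad 1-\frac m{y_{k-1}}=\frac{\sigma_{k+2}}{2\cos\theta\,\sigma_{k+1}} .
$$

Thus $y_k=G(y_{k+1},y_{k-1})$ for $0\le k<N$. Since $\ell+y_k\ge\mu=c+r\mu$ and $\zeta\le\mu$, Lemma 2(i) proves the upper bound by backward induction.

For the lower bound, take $\mu_t=\mu$ and impose a finite ceiling. The constant price $\mu$ and the down branch give $W_t\ge\mu$ on $[0,E)$ for all $t\le T-N$. This settles $N=1$.

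For $N\ge2$, start from $X_k=m$ for $0\le k<N$. Hold $X_{-1}=\Lambda$ and $X_{N-1}=m$ fixed, and iterate

$$
X_k\leftarrow G(X_{k+1},X_{k-1})\qquad(0\le k\le N-2).
$$

By Lemma 2(ii), the $n$th iterate satisfies $W_{T-N-n}\ge\ell+X_k$ on $[kP,(k+1)P)$. The iterates are nondecreasing in $n$ and $\Lambda$, and are bounded by $y$. As both tend to infinity, they converge to a fixed point $X\le y$ with $X_{-1}=\infty$.

Every such fixed point, including $y$, satisfies

$$
X_k=X_0(1-m/X_{k-1})\qquad(0\le k<N). \tag{10}
$$

This is clear for $k=0$. If it holds at $k\le N-2$, the fixed point equation becomes $X_k-m=X_{k+1}X_k/X_0$, which is (10) at $k+1$.

At $k=N-1$ we obtain

$$
X_0(1-m/X_{N-2})=m=y_0(1-m/y_{N-2}).
$$

Each factor on the left is positive and at most the corresponding factor on the right. So $X_0=y_0$, and (10) gives $X=y$. Theorem 1 completes the proof. ∎

### F. Proof of Corollary 2

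Lemma 3 gives $S_{\mathcal I}(e)\ge\min\{h,\bar\lambda\}$. If $\zeta\le\bar\lambda$, then (5) gives $S(e)\le\bar\lambda$. This proves (b) and the first claim of (a).

For $e\ge d$, the second claim of (a) follows from $Y(e)\le2H$. For $e<d$, let $k$ be the least integer with $e+ku\ge d$. By (7),

$$
Y(e)\le m\sum_{i=0}^{k-1}\beta^i+2\beta^kH .
$$

Precede the forecast of Lemma 3 by $k$ independent prices on $\{\ell,\bar\lambda\}$ with mean $\mu$. If there is no ceiling, use a finite one and let it grow. Lemma 2(ii) gives

$$
S_{\mathcal I}(e)-\ell\ge m\sum_{i=0}^{k-1}\beta^i+\beta^kH\ge Y(e)/2 .
$$

For (c), start from Lemma 3, which makes $z-\ell$ at least $2m$ on $[0,3P]$, up to an arbitrarily small error. Prepend three independent periods, one at a time, using the laws of Lemma 2(ii). Again up to arbitrarily small errors:

1. A law with large $b$ gives $z(0)-\ell\ge3m$. The up branch preserves $z(2P)-\ell\ge2m$.
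2. A law with $b$ just below $3m$ gives $z(P)-\ell\ge G(2m,3m)=7m/3$.
3. A law with large $b$ gives $z(0)-\ell\ge10m/3$. ∎

### G. Proof of Theorem 3

Consider paths $X_0=0,X_1,\dots$ that move by $u$, $0$ or $-d$, stay below $E$, and stop when they first become negative. Give these moves the scores $\delta_t=0$, $1/r$ and $1$ respectively.

Call nonnegative weights $w_1,\dots,w_n$ a *cover* if $\sum_tw_t\delta_t\ge1$ for every such path, followed until it stops or reaches time $n$.

**Lemma 4. Covers bound offers.** For any cover and any forecast in $\mathcal A$ with $T\ge n$,

$$
z_0(0)\le\max\{c+r\ell,\ell\}+m\sum_{t=1}^nw_t .
$$

For $T<n$, the same bound holds with $\zeta$ included in the maximum.

*Proof.* Build an adapted path by following a maximizing branch of $\Phi(\lambda_t;z_t,X_{t-1})$, breaking ties in a fixed order. By (5), $\Phi$ is finite, so the path stays below $E$. Put $\phi_t=\Phi(\lambda_t;z_t,X_{t-1})-\ell$. In every branch, $\phi_t\le z_t(X_t)-\ell$.

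Let $\rho_0=1$, $a_t=\min\{\rho_{t-1},w_t\delta_t\}$ and $\rho_t=\rho_{t-1}-a_t$. By the cover property, $\rho_t=0$ once the path stops or reaches time $n$. Terms multiplied by a zero $\rho_t$ are read as zero.

Put $\kappa=[c+r\ell-\ell]^+$. On a down move, $\phi_t\le\lambda_t-\ell$. On a hold, $\phi_t\le r(\lambda_t-\ell)+\kappa$. On an up move, $a_t=0$. Since $\lambda_t\ge\ell$, in all cases

$$
a_t\phi_t\le w_t(\lambda_t-\ell)+\kappa a_t .
$$

The state $X_{t-1}$ is $\mathcal F_{t-1}$-measurable and takes finitely many values. Lemma 1 therefore gives

$$
\mathbb E[\rho_{t-1}(z_{t-1}(X_{t-1})-\ell)]=\mathbb E[(a_t+\rho_t)\phi_t]\le mw_t+\kappa\,\mathbb Ea_t+\mathbb E[\rho_t(z_t(X_t)-\ell)] .
$$

Sum over $t\le\min\{n,T\}$. If $T\ge n$, the final term vanishes and $\sum_ta_t=1$. Otherwise the final term is at most $(\zeta-\ell)\mathbb E\rho_T$, and $\sum_ta_t=1-\rho_T$. ∎

Write $D_t=\delta_1+\dots+\delta_t$. Checking the three moves gives

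$$
(1+r)D_t\ge t-X_t/u . \tag{11}
$$

**Upper bound in (a).** Let $L=\ln(1+1/r)$ and $n=3N$. Define

$$
\omega(x)=\frac1{L\min\{\max\{x,1/2\},N\}},\qquad w_t=\int_{t-1}^t\omega(x)\,dx .
$$

If a path stops at time $t$, then $D_t>t/(1+r)$ by (11). The function $\omega$ is nonincreasing, the scores lie in $[0,1]$, and $tr/(1+r)\ge1/2$. Hence

$$
\sum_{i\le t}w_i\delta_i\ge\int_{t-D_t}^t\omega(x)\,dx\ge\int_{tr/(1+r)}^t\frac{dx}{Lx}=1 .
$$

If a path reaches time $3N$, then $D_{3N}>2N/(1+r)$. Its weighted score is then at least $2/((1+r)L)\ge1$, because $L\le1/r$ and $r\ge1$.

So the weights form a cover. Their sum is $(3+\ln 2N)/L$, and Lemma 4 applies.

**Upper bound in (b).** Take $n=N+2^{j+1}-2\le3N$ and $w_t=2^{-\min\{\lfloor\log_2t\rfloor,\,j\}}$. Now the scores are $0$ or $1$. We use the identity

$$
\sum_{t=k}^{2k-1}2^{-\lfloor\log_2t\rfloor}=1\qquad(k\ge1).
$$

It follows by induction, since the term at $k$ equals the sum of the terms at $2k$ and $2k+1$.

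If a path stops at time $t$, then $D_t\ge(t+1)/2$ by (11). The weights are nonincreasing, so its weighted score is at least $\sum_{i=k}^{2k-1}w_i\ge1$, where $k=\lceil t/2\rceil$.

If a path reaches time $n$, then $2D_n\ge n-(N-1)$, so $D_n\ge2^j$. Every weight is at least $2^{-j}$, so its weighted score is again at least $1$.

The weights therefore form a cover, and their sum is $j+(n-2^j+1)/2^j=C_N$.

**Construction for the lower bounds.** Call $J\subset\{1,\dots,T\}$ *draining* if the path from $0$ that moves by $-d$ at times in $J$, and by $u$ at other times, becomes negative by time $T$ before reaching $E$. Suppose draining sets have masses $x_J\ge0$ with

$$
\sum_{J\ni t}x_J\le1\quad\text{for every }t . \tag{12}
$$

Take a large finite $\bar\lambda>0$. With probability $mx_J/(\bar\lambda-\ell)$, let the price be $\bar\lambda$ on $J$ and $\ell$ elsewhere. With the remaining probability, let all prices be $\ell$. Reveal the scenario at time $1$.

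By (12), $\mathbb E\lambda_t\le\mu$. The means can be made exactly $\mu$ by raising prices, which does not lower $z_0$.

In scenario $J$, following its path through the up and down branches gives $\Phi(\lambda_1;z_1,0)\ge\bar\lambda$. In the remaining scenario, the hold branch gives at least $\min\{c+r\ell,\zeta\}$. Letting $\bar\lambda\to\infty$ yields

$$
A_T\ge\min\{c+r\ell,\zeta\}+m\sum_Jx_J . \tag{13}
$$

**Lower bound in (a).** Let $n_0=0$ and $n_{i+1}=n_i+\lfloor n_i/r\rfloor+1$. If $n_i<N$, the block $\{n_i+1,\dots,n_{i+1}\}$ is draining and ends before time $2N$. These blocks are disjoint, so each can have mass $1$.

We have $n_{i+1}+r\le(1+1/r)(n_i+r)$. Hence $n_i<N$ whenever $i<\ln(1+N/r)/L$, and there are at least $\ln(1+N/r)/L$ such indices $i\ge0$. Now apply (13).

**Lower bound in (b).** Put $x=(N-1)/2^j-1\in[0,1)$. The blocks $\{2^i,\dots,2^{i+1}-1\}$ with $0\le i\le j$ are draining. Give mass $1$ to those with $i<j$, and mass $x$ to the last one.

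Let $\gamma_t$ be the slack left in (12). It is $0$ for $t<2^j$, it is $1-x$ on the last block, and it is $1$ afterwards. Put $I(t)=\sum_{i\le t}\gamma_i$. Then

$$
t-I(t)\le2^j-1+x2^j=N-2 .
$$

For $U$ uniform on $[0,1)$, let $J_U$ be the set of times $t\le T$ at which $\lfloor I(t)/2+U\rfloor$ increases. Then $\mathbb P(t\in J_U)=\gamma_t/2$. In units of $P$, the associated path has height

$$
t-2\lfloor I(t)/2+U\rfloor<t-I(t)+2\le N,
$$

so it never reaches $E$.

Fix an integer $M\ge2$ and let $T\ge MN$. Add to $J_U$ one of $M$ disjoint windows of $N$ consecutive periods, chosen uniformly. This only lowers the path and forces it below zero, so the resulting random set is draining. It contains $t$ with probability at most $\gamma_t/2+1/M$.

Distribute a total mass of $2$ according to the law of this set. Together with the blocks, every sum in (12) is at most $1+2/M$, and the total mass is $j+x+2=C_N$. Divide all masses by $1+2/M$. Since $\min\{c+r\ell,\zeta\}=\ell$, (13) gives

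$$
A_T\ge\ell+\frac{C_Nm}{1+2/M}\qquad(T\ge MN).
$$

Letting $M\to\infty$ completes the proof. ∎
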